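# How Small Is the Set of Ill-Posed Constrained Minimization Problems?

Claude

*Autonomous unpublished manuscript*

The problem of minimizing a function $f$ over a closed subset $A$ of a complete metric space $X$ can be identified with the pair $(A,f)$. Revalski [9] let $A$ vary in the Hausdorff metric and $f$ in the uniform metric, and proved that the ill-posed pairs form a set of first Baire category. He did so for continuous $f$, and also for convex data on a bounded closed convex subset $X$ of a Banach space. When the constraint set is kept fixed, "first category" can be sharpened to "σ-porous" (Deville and Revalski [2]). We ask whether this remains so when the constraint set moves too.

The answer depends on $X$.

- If $X$ is compact, the ill-posed problems always form a σ-upper porous set. This set is σ-porous exactly when $X$ is a countable union of closed sets, each of which is porous or totally disconnected. So it is σ-porous for the Cantor set, but not for $[0,1]$.
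- If $X$ is connected and not compact, for instance $X=\mathbb R$, the set is not even σ-upper porous.
- In the convex class the set is σ-porous if $X$ is weakly compact or has closed affine hull. However, every nonreflexive Banach space contains a bounded closed convex $X$ for which it is not σ-upper porous, and for which the problems with no solution do not form a σ-porous set. Thus σ-porosity in Revalski's convex theorem, required for all $X$, characterizes reflexivity.

The closest earlier results known to us are positive. They concern best approximation ([1], and [8], where the set varies too) and convex programs with functional constraints [4, 5]; see also [3, 13]. In the two classes of [9] the objective is merely continuous relative to $X$. A small move of the constraint set can therefore outweigh a much larger change of the objective, and this is the source of our negative results.

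## 1. Notation, Definitions and Main Results

Let $(X,p)$ be a complete metric space. As in [9], $\mathscr F(X)$ denotes its nonempty closed subsets, and $C_b(X)$ the continuous real functions on $X$ that are bounded from below. On $\mathscr F(X)\times C_b(X)$ we use the complete, possibly infinite, distance
$$\rho\big((A,f),(A',f')\big)=\max\{p_H(A,A'),\ \|f-f'\|\},$$
where $p_H$ is the Hausdorff distance and $\|f-f'\|=\sup_X|f-f'|$. At small distances $\rho$ agrees with the metric of [9] up to constant factors, which do not affect porosity.

Open and closed balls are written $B(x;r)$ and $B[x;r]$, and $p(A,A')$ is the infimum of the distances between points of $A$ and $A'$. Put
$$A_\varepsilon=\{x\in X:p(x,A)\le\varepsilon\},\qquad M(A,f)=\inf_A f,\qquad m(A,f)=\sup_{\varepsilon>0}\inf_{A_\varepsilon}f .$$
The function $M$ is upper semicontinuous [9, Lemma 1.3].

**Definition 1.1** ([9]). A problem $(A,f)$ is *well-posed* if the diameter of
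$$L_{A,f}(\varepsilon)=\{x\in A_\varepsilon:f(x)\le M(A,f)+\varepsilon\}$$
tends to $0$ with $\varepsilon$. Otherwise it is *ill-posed*.

A well-posed problem has a unique solution, and points $x_n\in L_{A,f}(1/n)$ converge to it. Hence it satisfies $m(A,f)=M(A,f)$. For compact $X$, a problem is ill-posed exactly when it has at least two solutions.

**Definition 1.2.** A subset $S$ of a metric space has an *$(r,\alpha)$-hole at $z$* if $B(z';\alpha r)\cap S=\emptyset$ for some $z'\in B[z;r]$.

The set $S$ is *porous* if there are $\alpha,r_0>0$ such that it has $(r,\alpha)$-holes at all its points for all $r\le r_0$. It is *upper porous* if at each of its points it has, for some $\alpha>0$, $(r,\alpha)$-holes with arbitrarily small $r$. Countable unions of such sets are called *σ-porous* and *σ-upper porous*, respectively.

The first notion is the one customary in optimization; see [12] for both. We use two elementary facts. First, after $\alpha$ is decreased, a porous set has $(r,\alpha)$-holes at every point of the ambient space. We then take $\alpha\le1$, and we note that the closure of the set is porous too. Second, if the constants $\alpha,r_0$ are allowed to depend on the point of $S$, then $S$ is still σ-porous.

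The following lemma adapts the method of Foran's lemma (see [12]). It will be used in both sections.

**Lemma 1.3.** *Let $(Y,\rho)$ be complete. For $1\le k\le n$ let $O_{n,k}\subset Y$ be open and let $\delta_{n,k}>0$, with $\max_k\delta_{n,k}\to0$ as $n\to\infty$. Assume:*

*(a) If $k<n$ and $y\in O_{n,k+1}$, then $B(y;n\delta_{n,k})\subset O_{n,k}$.*

*(b) For every $y\in Y$, $k\ge1$ and nonempty $J\subset\{k,k+1,\dots\}$ there is $y'\in\bigcap_{n\in J}O_{n,k}$ with $\rho(y,y')\le\sup_{n\in J}\delta_{n,k}$, such that $y'\in O_{n,l}$ whenever $n\notin J$ and $y\in O_{n,l}$.*

*If an open set $U$ meets $H=\bigcap_nO_{n,1}$, then $U\cap H$ is not σ-upper porous.*

**Proof.** Let $S_1,S_2,\dots$ be upper porous. We construct open sets $V_k$ and integers $n_k\ge k$, starting with $V_1=U$ and $n_1=1$, so that the sets
$$H_k=V_k\cap\bigcap_{n\ge n_k}O_{n,k}$$
are nonempty, $\operatorname{diam}H_{k+1}\le2/k$, and $\overline{H_{k+1}}\subset H_k\setminus S_k$. Their common point then lies in $U\cap H$ and in no $S_k$.

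Given $H_k$, choose $y\in H_k$, outside $\overline{S_k}$ if this is possible. Let $V\subset V_k$ be an open ball about $y$ of radius at most $1/k$, disjoint from $S_k$ if $y\notin\overline{S_k}$. For a large enough $n_{k+1}>n_k$, condition (b) gives a point of the open set
$$W=V\cap\bigcap_{n_k\le n<n_{k+1}}O_{n,k}$$
which lies in $O_{n,k+1}$ for all $n\ge n_{k+1}$. Let $V_{k+1}$ be an open neighbourhood of this point with closure in $W$. By (a), $\overline{H_{k+1}}\subset H_k\cap V$.

It remains to show that $\overline{H_{k+1}}$ misses $S_k$ when $H_k\subset\overline{S_k}$. Let $w\in\overline{H_{k+1}}$, let $r$ be so small that $B[w;2r]\subset W$, and let $w'\in B[w;r]$. Put $J=\{n\ge n_k:w'\notin O_{n,k}\}$. By (a), each $n\in J$ satisfies $n\ge n_{k+1}$ and $n\delta_{n,k}\le r$.

Hence either $w'\in H_k$, or (b) gives a point of $H_k$ within $r/\min J$ of $w'$. As $r\to0$, the inequality $n\delta_{n,k}\le r$ forces $\min J\to\infty$, uniformly in $w'$. So for each $\alpha>0$ neither $H_k$ nor $S_k$ has an $(r,\alpha)$-hole at $w$ when $r$ is small. Therefore $w\notin S_k$. ∎

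**Theorem 1.4.** *Let $X$ be compact, and let $I$ be the set of ill-posed problems in $\mathscr F(X)\times C_b(X)$.*

*(a) The set $I$ is σ-upper porous.*

*(b) The set $I$ is σ-porous if and only if*

$(*)$ *$X$ is a countable union of closed sets, each of which is porous in $X$ or totally disconnected.*

**Proof.** For disjoint compact sets $C,D\subset X$, let $S(C,D)$ consist of the problems that have a solution in $C$ and a solution in $D$. Countably many such sets cover $I$: take closures of members of a countable base.

*Proof of (a).* Fix $S=S(C,D)$. Let $T_n$ be the set of problems at which $S$ has no $(t,1/3)$-hole with $t<1/n$. Then $S\setminus\bigcup_nT_n$ is upper porous, so it suffices to show that each $T_n$ is porous.

Let $(A,f)$ and $r>0$ be given. Choose a positive $t<\min\{1/n,\ r/8,\ p(C,D)\}$ such that $|f(x)-f(y)|\le r/2$ whenever $p(x,y)\le t$. Let $Z$ be a maximal $t$-separated subset of $X$. The finitely many balls $B[z;t/3]$, $z\in Z$, are disjoint, and none of them meets both $C$ and $D$.

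By Tietze's theorem there is a continuous $f'$ with $\|f'-f\|\le r$ that is constant on each of these balls. We choose its value in $r\mathbb Z$ if the ball meets $C$, and in $r\mathbb Z+r/2$ otherwise.

Let $(A',g)\in B((A,f');r/8)$ and put $A''=Z\cap A'_t$, so that $p_H(A',A'')\le t$. If $(F,h)\in B((A'',g);t/3)$, then $F$ is covered by the above balls and $\|h-f'\|<r/4$. Hence $h(F\cap C)$ and $h(F\cap D)$ are disjoint, and $(F,h)\notin S$. Thus $(A',g)\notin T_n$, and $T_n$ has an $(r,1/8)$-hole at $(A,f)$.

*Sufficiency in (b).* Let $N\subset X$ be porous, with constants $\alpha,r_0$ valid at all points of $X$. Given $A$ and $r\le r_0$, move every point of $A$ to the centre of an $(r,\alpha)$-hole of $N$, and take the closure. This gives $A'$ with $p_H(A,A')\le r$ and $p(A',N)\ge\alpha r$. Hence $\{(A,f):A\cap N\ne\emptyset\}$ is porous.

Next let $C,D$ be disjoint, compact and totally disconnected. They split into finitely many relatively clopen pieces of arbitrarily small diameter. So for every $f$ and $r$ there is $f'$ with
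$$\|f'-f\|\le r,\qquad f'(C)\subset r\mathbb Z,\qquad f'(D)\subset r\mathbb Z+r/2 .$$
The ball $B((A,f');r/4)$ misses $S(C,D)$, so $S(C,D)$ is porous.

Under $(*)$, countably many sets of these two kinds cover $I$.

*Necessity in (b).* Suppose that $(*)$ fails. Remove from $X$ all open sets that can be covered by countably many closed sets of the two kinds in $(*)$. By the Lindelöf property, the closed remainder $N$ is nonempty, and no nonempty relatively open subset of $N$ is porous or totally disconnected.

Choose $\theta$ with $0<\theta<\operatorname{diam}N$. Let $\Gamma$ be the set of problems that have solutions $x\in N$ and $y\in X$ with $p(x,y)>\theta$. Then $(X,0)\in\Gamma$. Compactness and the upper semicontinuity of $M$ give $\overline\Gamma\subset I$. By Baire's theorem in $\overline\Gamma$, it suffices to prove that no nonempty set $\Gamma\cap U$, with $U$ open, is porous.

Suppose that $\Gamma\cap U$ has $(r,\alpha)$-holes at all points of the space for all $r\le r_0$, and put $\beta=\alpha/3$. Take $(A,f)\in\Gamma\cap U$ with solutions $x,y$ as above. Adding a constant to all functions, we may assume $M(A,f)=0$. Choose $s>0$ with $B((A,f);20s)\subset U$. Then choose $\delta\in(0,s)$ such that
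$$p(x,y)>\theta+2\delta,\qquad f>-s\ \text{ on }A_\delta,\qquad f<s\ \text{ on }B(x;\delta)\cup B(y;\delta).$$

The set $N\cap B(x;\delta/4)$ is not porous. So there are a point $x_1$ in it and $r<\min\{r_0,\delta/4\}$ such that $N$ meets $B(w;\beta r)$ for every $w\in B[x_1;r]$. Each such intersection contains arbitrarily small connected sets with more than one point. By compactness we can select finitely many of them, $C_1,\dots,C_l$, of diameter less than $\beta r$, so that each of the balls $B(w;\beta r)$ contains one.

Pick points $u_i,v_i\in C_i$, all distinct. Pick $\tau<\beta r$ so that $O=\bigcup_iB(u_i;\tau)$ contains no $v_j$. The set $O$ and all the $C_i$ lie in $B(x;\delta)$. Let $\varphi,\psi:X\to[0,1]$ be continuous functions such that

- $\varphi(u_i)=1$ for all $i$, and $\varphi=0$ off $O$;
- $\psi=1$ on $B[y;\delta/2]$, and $\psi=0$ off $B(y;\delta)$.

We claim that $\Gamma\cap U$ has no $(r,\alpha)$-hole at the problem
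$$(A\cup\{x_1\},\ f-8s\varphi-4s\psi).$$
Let $(A',g)$ be at distance at most $r$ from this problem. Put
$$A''=(A'\setminus O)\cup\{v_i:A'\cap B(u_i;\tau)\ne\emptyset\}.$$
Then $p_H(A',A'')\le2\beta r$ and $A''\subset A_\delta\setminus O$. Consequently $g>-6s$ on $A''$, and $g>-2s$ on $A''\setminus B(y;\delta)$. Also $A''$ contains a point of $B[y;r]$, and there $g<-2s$. So $\mu=M(A'',g)$ lies in $(-6s,-2s)$ and is attained at a point $y'\in B(y;\delta)$.

The set $A'$ contains a point $w\in B[x_1;r]$. Take $C_i\subset B(w;\beta r)$. Since $g(u_i)<-6s$ and $g(v_i)>-2s$, connectedness gives $x'\in C_i$ with $g(x')=\mu$. Both $x'\in N$ and $y'$ solve $(A''\cup\{x'\},g)$, and $p(x',y')>\theta$. This problem belongs to $\Gamma\cap U$ and lies within $2\beta r<\alpha r$ of $(A',g)$. The claim follows, and it contradicts our assumption. ∎

**Theorem 1.5.** *If $X$ is connected and not compact, then the ill-posed problems do not form a σ-upper porous subset of $\mathscr F(X)\times C_b(X)$.*

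**Proof.** Choose $\theta\in(0,1/2)$ and points $c_1,c_2,\dots$ at mutual distances greater than $4\theta$. Let $Z_n$ be a maximal $(\theta/n)$-separated subset of $B[c_n;\theta]$. For $1\le k\le n$ put
$$t_{n,k}=\theta(5n)^{k-n-1},\qquad\delta_{n,k}=4t_{n,k},\qquad O_{n,k}=\{(A,f):p(A,Z_n)>t_{n,k}\}.$$
Condition (a) of Lemma 1.3 holds because $t_{n,k+1}\ge t_{n,k}+n\delta_{n,k}$.

To verify (b), let $n\in J$ and $z\in Z_n$. By connectedness there is a point $z'$ with $p(z,z')=2t_{n,k}$. It is at least as far from the other points of $Z_n$, and farther than $\theta$ from every other $Z_j$. Replace the points of $A$ in $B(z;2t_{n,k})$, if there are any, by $z'$. Doing this for all such $n$ and $z$ and taking the closure gives the required set.

The function
$$f_0(x)=\min\Big\{1,\ \inf_n\,p(x,Z_n)/t_{n,1}\Big\}$$
is continuous, since locally at most one term of the infimum is below $1$. Let $U$ be the open ball of radius $\theta$ about $(\{c_1,c_2,\dots\},f_0)$. It meets $H$, by (b) and the inequality $\delta_{n,1}\le4\theta/5$.

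Let $(A,f)\in U\cap H$. Then $f_0=1$ on $A$, so $M(A,f)\ge1-\theta$. But $A$ meets every ball $B(c_n;\theta)$, so $A_{\theta/n}$ meets $Z_n$, where $f_0=0$. Thus $m(A,f)\le\theta<M(A,f)$, and the problem is ill-posed. Lemma 1.3 finishes the proof. ∎

**Corollary 1.6.** *Let $X$ be connected and have more than one point. Then the set of ill-posed problems is not σ-porous. It is σ-upper porous if and only if $X$ is compact.*

**Proof.** In a nondegenerate continuum every nonempty open set contains a nondegenerate subcontinuum. So the closed sets allowed in $(*)$ are nowhere dense, and $(*)$ fails by Baire's theorem. Apply Theorems 1.4 and 1.5. ∎

Condition $(*)$ is not topological. Let $X\subset\mathbb R^2$ consist of the segment $[0,1]\times\{0\}$ and the points $(j2^{-n},h_n)$, where $n\ge1$ and $0\le j\le2^n$. For $h_n=2^{-n}$ the segment is porous in $X$, and $(*)$ holds. For $h_n=2^{-n^2}$ no subinterval of it is porous, and $(*)$ fails. The two spaces are homeomorphic.

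## 2. The Convex Case

From now on $X$ is a nonempty bounded closed convex subset of a real Banach space $E$ with closed unit ball $B_E$, and $p$ is the norm distance. Let $\mathscr K(X)$ and $\mathrm{Conv}_b(X)$ consist of the convex members of $\mathscr F(X)$ and $C_b(X)$. Porosity now refers to the complete space $\mathscr K(X)\times\mathrm{Conv}_b(X)$. The neighbourhoods $K_\varepsilon$ are still taken within $X$. In the proofs of Theorems 2.1 and 2.3 we rescale the norm so that $\operatorname{diam}X\le1$.

**Theorem 2.1.** *If $X$ is weakly compact, or if its affine hull is closed, then the ill-posed problems form a σ-porous set.*

The second hypothesis covers sets with interior points, the positive part of the unit ball of a Banach lattice, and the probability densities in $L^1$. In that case the proof combines the open mapping argument of Robinson [10] with a perturbation of the kind used in [2, 9].

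**Proof.** *Let $X$ be weakly compact.* By Troyanski's theorem [11], the closed span of $X$ has an equivalent locally uniformly rotund norm. Let $q$ be a positive multiple of its square with $q\le1$ on $X$, and write
$$\Delta_f(x,y)=\tfrac12f(x)+\tfrac12f(y)-f\big(\tfrac{x+y}2\big).$$
Let $S_n$ consist of the problems $(K,f)$ for which $\Delta_f$ has infimum $0$ on the pairs with $\Delta_q\ge1/n$. If $\|g-(f+rq)\|<r/(4n)$, then $\Delta_g\ge r\Delta_q-r/(2n)$. Hence $S_n$ is porous.

Let $(K,f)$ lie in no $S_n$. The sets $K_\varepsilon\cap\{f\le m(K,f)\}$ are nonempty and weakly compact. So there is a solution $x_0$, and $m(K,f)=M(K,f)$. If $x_k\in L_{K,f}(\varepsilon_k)$ with $\varepsilon_k\to0$, then $(x_0+x_k)/2\in K_{\varepsilon_k}$, and therefore $\Delta_f(x_0,x_k)\to0$. Hence $\Delta_q(x_0,x_k)\to0$, and $x_k\to x_0$. The problem is well-posed.

*Let the affine hull of $X$ be closed.* We may assume that $0\in X$ and that $X$ spans $E$. By Baire's theorem, $\overline{X-X}\supset wB_E$ for some $w>0$. For $C,D\in\mathscr K(X)$ we have
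$$2\delta B_E\subset C-D+\delta B_E\quad\Longrightarrow\quad\delta B_E\subset C-D.\tag{2.1}$$
Indeed, iterating the hypothesis writes each point of $\delta B_E$ as $\sum_{i\ge1}2^{-i}(c_i-d_i)$ with $c_i\in C$ and $d_i\in D$.

Call $(K,f)$ *regular* if $K-X$ is a neighbourhood of $0$. Given $K$ and $r\le1$, put $K'=\overline{(1-r)K+rX}$. Then $p_H(K,K')\le r$ and $K'-X\supset r(X-X)$. By (2.1), every problem $(K'',g)$ with $p_H(K'',K')<rw/2$ is regular. So the nonregular problems form a porous set.

Fix a regular problem $(K,f)$, and put $Y^n=\{x\in X:f(x)\le n\}$. The convex sets $K-Y^n$ increase to a neighbourhood of $0$. Baire's theorem and convexity give $n$ and $\delta\in(0,1)$ with $2\delta B_E\subset\overline{K-Y^n}$. Put $\Lambda=(n+4-\inf_Xf)/\delta$. We claim that if $p_H(K',K)<\delta$ and $\|g-f\|\le2$, then
$$M(K',g)\le g(x)+\Lambda\,p(x,K')\qquad\text{for all }x\in X.\tag{2.2}$$

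By (2.1), $\delta B_E\subset K'-Y^n$. Let $k\in K'$ and $d=\|x-k\|>0$. Choose $k_1\in K'$ and $x_1\in Y^n$ with $k_1-x_1=\delta(x-k)/d$. For $\lambda=d/(\delta+d)$ we have
$$(1-\lambda)x+\lambda x_1=(1-\lambda)k+\lambda k_1\in K'.$$
So $M(K',g)\le g(x)+\lambda(g(x_1)-g(x))\le g(x)+\Lambda d$, which proves (2.2).

Now let $\alpha\in(0,1)$ and $r<\delta$, and write $M=M(K,f)$. Choose $x_0\in K$ with $f(x_0)<M+\alpha r$. Let $(K',g)$ be within $\alpha r$ of $(K,f+r\|\cdot-x_0\|)$, and let $x\in L_{K',g}(\alpha r)$. Applying (2.2) first to $(K',g)$ at $x_0$ and then to $(K,f)$ at $x$, we obtain
$$M+(\Lambda+3)\alpha r\ \ge\ g(x)\ \ge\ M-(2\Lambda+1)\alpha r+r\|x-x_0\|.$$
Thus $\|x-x_0\|\le(3\Lambda+4)\alpha$.

Let $I_j$ be the set of regular problems all of whose sets $L(\varepsilon)$ have diameter greater than $1/j$. Taking $\alpha=1/(2j(3\Lambda+4))$, we see that $I_j$ has $(r,\alpha)$-holes at $(K,f)$ for all $r<\delta$. So each $I_j$ is σ-porous, and these sets cover the regular ill-posed problems. ∎

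For the next class of sets, even the existence of solutions cannot be secured outside a σ-porous set.

**Definition 2.2.** The set $X$ is *pinched* if for every $\eta>0$ there is a continuous affine function $a$ on $E$, with $a(X)\subset[0,1]$, such that each ball $B[x;\eta]$, $x\in X$, contains points $u,v\in X$ with $a(u)=0$ and $a(v)=1$.

**Theorem 2.3.** *If $X$ is pinched and not weakly compact, then the set of problems with no solution is not σ-porous.*

**Proof.** By a theorem of James [6], there are $\theta\in(0,1)$ and a sequence $(x_i)$ in $X$ such that, for every $n$, the convex hulls of $\{x_i:i\le n\}$ and $\{x_i:i>n\}$ are at distance at least $3\theta$. Put $C^N=\overline{\operatorname{conv}}\{x_i:i\ge N\}$. A point within $\theta$ of every $C^N$ would be closer than $3\theta/2$ to both hulls for some $n$. Hence
$$\bigcap_N(C^N)_\theta=\emptyset.\tag{2.3}$$

A *frame of order $j$* consists of a decreasing sequence $(K^N)_{N\ge j}$ in $\mathscr K(X)$, a function $f\in\mathrm{Conv}_b(X)$, and numbers $\mu\in\mathbb R$, $R\in(0,1]$ and $\delta\in(0,R/100]$. With $\gamma=R^2/1000$, we require:

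1. if $x\in(K^N)_R$ and $f(x)\le\mu+R$, then $x\in(C^N)_\theta$;
2. $f\ge\mu-\gamma$ on $(K^j)_\delta$;
3. $m(D,f)\le\mu$ whenever $D\in\mathscr K(X)$ and $K^N\subset D_\delta$ for some $N$.

The *ball* of the frame is $B[(K^j,f);R/3]$. A frame of order $1$ is given by $K^N=C^N$, $f=0$, $\mu=0$, $R=\theta$ and $\delta=\theta/100$.

*Claim.* Given a frame of order $j$ and a porous set $S$, there is a frame of order $j+1$ with the following properties. Its ball is contained in the old ball, has at most half the radius, and misses $S$. Moreover, all solutions of problems in this ball lie in $(C^j)_\theta$.

Apply the claim successively to porous sets $S_1,S_2,\dots$. The common point of the balls lies in no $S_j$, and by (2.3) it has no solution. So it remains to prove the claim.

*Step 1: a hole.* Let $\alpha,r_0$ be porosity constants of $S$, valid at all points. Put $s=R/10$ and $K=(K^j)_{\delta/2}$. By property 3, $M(K,f)\le m(K^j,f)\le\mu$. Choose a positive $r<\min\{r_0,\delta/8,\gamma\}$ such that
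$$M(D,f)<\mu+\gamma\qquad\text{whenever }p_H(D,K)\le2r.\tag{2.4}$$
Take $a$ from Definition 2.2 for $\eta=\alpha r/10$. Let $(K',f')$ be the centre of an $(r,\alpha)$-hole of $S$ at $(K,f+sa)$. For $N\ge j$ define
$$G^N=\{x\in K'_\eta:\ p(x,K^N)\le\delta+a(x)\}.$$
These sets are closed, convex and decreasing. They contain $K'_\eta\cap\{a=1\}$, so $p_H(G^N,K')\le\eta$. Also, every point of $K^N$ is within $3r$ of a point of $K'_\eta\cap\{a=0\}$, and such a point belongs to $G^N$.

*Step 2: the new level.* Choose $\varepsilon\in(0,\eta)$ with $\varepsilon\operatorname{Lip}(a)\le\gamma$. Let $\mathscr D$ consist of all $D\in\mathscr K(X)$ such that $\sup_{x\in G^N}p(x,D)<\varepsilon$ for some $N$.

For such $D$ and $N$, the set $D^0=D\cap\{a\le\gamma\}$ satisfies $K^N\subset(D^0)_\delta$, by Step 1. Property 3 gives $m(D^0,f)\le\mu$, and so
$$m(D,f')\le m(D^0,f')\le\mu+s\gamma+r\le\mu+2\gamma.$$
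Therefore $\mu'=\sup_{D\in\mathscr D}m(D,f')$ is finite, and $\mu'\le\mu+2\gamma$.

*Step 3: the new frame.* Choose $R'\in(0,\varepsilon)$ and put $\gamma'=R'^2/1000$. Choose $D\in\mathscr D$ with $m(D,f')>\mu'-\gamma'$. Then choose $N_0\ge j+1$ and $\varepsilon'$ with
$$\sup_{x\in G^{N_0}}p(x,D)<\varepsilon'<\varepsilon .$$
For $N\ge j+1$ put
$$\hat K^N=D\cap\big(G^{\max\{N,N_0\}}\big)_{\varepsilon'}.$$
These sets decrease, and $p_H(\hat K^N,G^{\max\{N,N_0\}})\le\varepsilon'$. We check that $(\hat K^N)$, $f'$, $\mu'$, $R'$ and a small enough $\delta'$ form a frame.

Property 2 holds for small $\delta'$, because $\hat K^{j+1}\subset D$ and $m(D,f')>\mu'-\gamma'$. Property 3 holds when $\delta'<\varepsilon-\varepsilon'$, because every set to which it applies then belongs to $\mathscr D$.

For property 1, let $x\in(\hat K^N)_{R'}$ and $f'(x)\le\mu'+R'$. Then $p(x,G^N)<2\varepsilon$, so $x\in K'_{3\eta}\subset(K^j)_\delta$. Consequently
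$$f(x)\ge\mu-\gamma,\qquad f(x)+sa(x)\le f'(x)+r\le\mu+4\gamma .$$
It follows that $f(x)\le\mu+R$ and $a(x)\le5\gamma/s=R/20$. The definition of $G^N$ now gives
$$p(x,K^N)\le\delta+a(x)+2\varepsilon+2\gamma\le R .$$
By property 1 of the old frame, $x\in(C^N)_\theta$.

*Step 4: the new ball.* The new ball lies in $B((K',f');3\eta)$, so it misses $S$. All its points are within $2r$ of $(K,f+sa)$, so it lies in the old ball. Clearly $R'<R/2$. Finally, let $x$ solve a problem $(F,g)$ in the new ball. Then $x\in(K^j)_R$ and $\|g-f\|\le R/3$. By (2.4),
$$f(x)\le M(F,f)+2R/3\le\mu+R .$$
Hence $x\in(C^j)_\theta$, and the claim is proved. ∎

**Corollary 2.4.** *Let $w\in C[0,1]$ be nonnegative and not identically zero, and let $X=\{x\in C[0,1]:0\le x\le w\}$. The ill-posed problems form a σ-porous set if and only if $w$ has no zeros.*

**Proof.** If $w$ has no zeros, then $X$ has interior points and Theorem 2.1 applies. Otherwise $w$ takes arbitrarily small positive values $w(t)$. The functional $a(x)=x(t)/w(t)$, with $u=\max\{x-w(t),0\}$ and $v=\min\{x+w(t),w\}$, shows that $X$ is pinched. The set $X$ is not weakly compact, since it contains a sequence with a discontinuous pointwise limit. Apply Theorem 2.3. ∎

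**Theorem 2.5.** *For a Banach space $E$ the following are equivalent, where $X$ ranges over all nonempty bounded closed convex subsets of $E$:*

*(a) $E$ is reflexive;*

*(b) for every $X$, the ill-posed problems form a σ-porous set;*

*(c) for every $X$, the ill-posed problems form a σ-upper porous set;*

*(d) for every $X$, the problems with no solution form a σ-porous set.*

**Proof.** Theorem 2.1 gives (a)⇒(b), and (b) implies (c) and (d). Let $E$ be nonreflexive. We construct one set $X$ that violates both (c) and (d).

By Pełczyński's theorem [7], $E$ contains a bounded basic sequence on which some $\sigma\in E^*$ is identically $1$. Let $\Lambda\ge2$ bound the norms of its terms and of its coordinate functionals. Denote the even terms by $x_n$ $(n\ge1)$, and relabel the odd terms as $e_{n,k}$ $(1\le k\le n)$. Put
$$\lambda_n=\frac{8^{-n}}{4\Lambda^2},\qquad\eta_{n,k}=\lambda_n^{\,n+1-k},$$
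$$C=\Big\{\sum_nt_nx_n:\ t_n\ge0,\ \sum_nt_n=1\Big\},\qquad Q=\Big\{\sum_{n,k}c_{n,k}\eta_{n,k}e_{n,k}:\ 0\le c_{n,k}\le1\Big\}.$$
The set $C$ is closed, because $\sum t_n$ is the value of $\sigma$. The set $Q$ is compact. So $X=C+Q$ is bounded, closed and convex.

We regard $t_n$ and $c_{n,k}$ as continuous linear functionals, of norms at most $\Lambda$ and $\Lambda/\eta_{n,k}$. The functionals $c_{n,1}$ show that $X$ is pinched. A weak cluster point of $(x_n)$ would have all coordinates $0$ and $\sigma$-value $1$, so $X$ is not weakly compact. By Theorem 2.3, (d) fails.

To disprove (c), we apply Lemma 1.3 with $\delta_{n,k}=2\Lambda\eta_{n,k}$ and
$$O_{n,k}=\Big\{(K,f):\ \sup_Kc_{n,l}<2^{-n-k-1}\ \text{ for some }l\text{ with }k\le l\le n\Big\}.$$
Let $k<l\le n$. Moving $K$ by less than $n\delta_{n,k}$ changes $\sup_Kc_{n,l}$ by at most
$$\Lambda n\delta_{n,k}/\eta_{n,k+1}=2\Lambda^2n\lambda_n\le2^{-n-k-2}.$$
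This gives condition (a) of the lemma.

For condition (b), apply to $K$ the affine self-map of $X$ that sets $c_{n,k}=0$ for all $n\in J$, and take the closure. Since $\eta_{n+1,k}\le\eta_{n,k}/2$, points move by at most $\Lambda\sum_{n\in J}\eta_{n,k}\le\sup_{n\in J}\delta_{n,k}$. The coordinates $c_{n,l}$ with $n\notin J$ do not change.

Define on $X$ the convex function
$$f_0=1-\sum_n\min\{t_n,c_{n,1},\dots,c_{n,n}\}.$$
Along a convergent sequence in $X$, the probability vectors $(t_n)$ converge coordinatewise to a probability vector, and hence converge in $\ell^1$. So $f_0$ is continuous.

Let $U=B((C,f_0);1/(4\Lambda))$. Its centre belongs to $H$. Take any $(K,f)\in U\cap H$. On $K$ we have $f_0\ge1-\sum_n2^{-n-2}=3/4$, so $M(K,f)\ge5/8$.

On the other hand, for each $n$ the set $K$ contains a point within $1/(4\Lambda)$ of $x_n$, and there $t_n\ge3/4$. Setting $c_{n,1}=\dots=c_{n,n}=1$ moves this point by at most $\Lambda n\lambda_n$, which tends to $0$, and makes $f_0\le1/4$. Hence $m(K,f)\le3/8$. So every problem in $U\cap H$ is ill-posed, and Lemma 1.3 shows that (c) fails. ∎

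**Remark 2.6.** Theorems 1.4, 2.1 and 2.3 apply equally to well-posedness in the sense of Tykhonov, so they also bear on Corollaries 1.9 and 2.2 of [9]. The two counterexamples to σ-upper porosity rest on the inequality $m<M$, and we claim them only for Definition 1.1. We have not decided σ-porosity for noncompact disconnected spaces in Section 1, or for convex sets covered by neither Theorem 2.1 nor Theorem 2.3.

## References

[1] De Blasi F. S., Myjak J., Papini P. L., Porous sets in best approximation theory. J. London Math. Soc. 44, 1991, 135–142.

[2] Deville R., Revalski J. P., Porosity of ill-posed problems. Proc. Amer. Math. Soc. 128, 2000, 1117–1124.

[3] Ioffe A. D., Lucchetti R. E., Generic well-posedness in minimization problems. Abstr. Appl. Anal. 2005, 343–360.

[4] Ioffe A. D., Lucchetti R. E., Typical convex program is very well posed. Math. Program. 104, 2005, 483–499.

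[5] Ioffe A. D., Lucchetti R. E., Revalski J. P., Almost every convex or quadratic programming problem is well posed. Math. Oper. Res. 29, 2004, 369–382.

[6] James R. C., Weak compactness and reflexivity. Israel J. Math. 2, 1964, 101–119.

[7] Pełczyński A., A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces". Studia Math. 21, 1962, 371–374.

[8] Reich S., Zaslavski A. J., Well-posedness and porosity in best approximation problems. Topol. Methods Nonlinear Anal. 18, 2001, 395–408.

[9] Revalski J. P., Generic well-posedness in some classes of optimization problems. Acta Univ. Carolin. Math. Phys. 28, No. 2, 1987, 117–125.

[10] Robinson S. M., Regularity and stability for convex multivalued functions. Math. Oper. Res. 1, 1976, 130–143.

[11] Troyanski S. L., On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Studia Math. 37, 1971, 173–180.

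[12] Zajíček L., On σ-porous sets in abstract spaces. Abstr. Appl. Anal. 2005, 509–534.

[13] Zaslavski A. J., Optimization on Metric and Normed Spaces. Springer, New York, 2010.
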